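# From Gradient Noise to Growth: Minimax Rotational Schedules on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can the loss of a scale-invariant model be after $T$ stochastic steps, and which rotational schedule gets there? For geodesically convex losses on a spherical cap, existing theory gives the Euclidean answer: decay linearly from a peak of order $T^{-1/2}$ and obtain an error of order $T^{-1/2}$. We show that the sphere allows a polynomially better answer. If the sample losses are smooth and geodesically convex, curvature turns their gradient noise into quartic growth of the population loss. It suffices that the noise covariance at the minimizer have rank at least two. The minimax error is then $\Theta(T^{-2/3})$, although the same assumptions give $\Theta(T^{-1/2})$ in flat space. The last iterate of SGD attains this rate with a peak of order $T^{-2/3}$, with no projection and no assumption that the iterates stay in the cap. We determine the minimax error, up to dimension-free constants, as a function of smoothness, noise and sample nonconvexity. We also find the exact worst-case exponents of linear, cosine and warmup-stable-decay schedules. With the usual peak $T^{-1/2}$, all three are polynomially suboptimal. The faster rate extends to SGD without norm control, to products of spheres and to negatively curved manifolds.

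## 1 Introduction

Normalization layers make the loss depend on a parameter group only through its direction. Training such a group is an optimization problem on a sphere, where the step size is the learning rate divided by the squared parameter norm (van Laarhoven, 2017; Arora et al., 2019). Optimizers such as Hyperball control this rotation directly (Wen et al., 2026), so its schedule becomes a design choice.

Graldi, Orvieto and Koloskova (2026) gave a finite-horizon theory for this choice. They bound the last-iterate error for a geodesically convex loss, assuming that the iterates remain in a cap, and then minimize the bound over schedules. Up to a constant, their bound is the Euclidean one of Defazio et al. (2023) and Schaipp et al. (2025). It therefore recommends the Euclidean schedule: asymptotically linear decay from a peak of order $T^{-1/2}$. In flat space, matching lower bounds justify this recommendation. Their hard instances are built from affine functions, which have no nonconstant analogue on the sphere. This leaves a basic question open:

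> *Is the Euclidean rate the true limit on the sphere, or does curvature change how much rotation is optimal?*

Curvature changes both the rate and the schedule. In flat space, a convex sample loss can be affine along a line while having a large gradient across it. We prove that a smooth convex function on the sphere must bend along such a line. If $g^\perp$ is the transverse gradient, the function rises above its tangent by at least a multiple of $|g^\perp|^2d^4$ at distance $d$. At the population minimizer the sample gradients cancel, but these nonnegative terms do not. The noise thus creates growth.

This argument uses convexity of the individual samples, the usual assumption in stochastic convex optimization. Graldi et al. assume convexity only on average. For smooth losses we treat both cases, and the transition between them, through a parameter that measures sample nonconvexity. App. A discusses related work.

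**Our Contributions.**

- **Growth from noise.** We strengthen the first-order convexity inequality on the sphere by a quartic term, and show that this term is sharp (Theorem 2.2).
- **A last-iterate bound without assumed containment.** For arbitrary schedule shapes, we replace the initial distance by a radius that shrinks during training (Theorem 2.4). For convex samples we prove that the iterates stay in the cap with high probability (Proposition 2.5).
- **The minimax rate.** We prove matching upper and lower bounds. The lower bound holds for every algorithm, even one that sees each sample loss in full (Theorem 3.1).
- **Exact exponents for standard schedules.** We determine the worst-case order of the error itself, which shows that the Euclidean amplitude loses a power of $T$ (Theorem 3.2).

## 2 From Gradient Noise to Growth

### 2.1 The Sampling Model

Let $\mathbb S$ be the unit sphere in $\mathbb R^N$, $N\ge3$, with angular distance $d$. Gradients and Hessians are Riemannian unless stated otherwise. Fix radii $0<D<R<\theta<\pi/2$. Positive constants $c,C$, including those hidden in $\asymp$ and $\lesssim$, depend only on these radii unless stated otherwise. In particular, they do not depend on $N$.

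We observe independent sample losses $\ell_\xi:\mathbb S\to\mathbb R$. Their mean $L=\mathbb E\ell_\xi$ has a minimizer $x^\star$. Write

$$\Delta(x)=L(x)-L(x^\star),\qquad d(x)=d(x,x^\star),\qquad \mathcal C=\{x:d(x)<\theta\},$$

and let $\Sigma$ be the covariance of $\nabla\ell_\xi(x^\star)$.

**Assumption 2.1 (Smooth spherical sampling model).**

1. **Smoothness.** Each $\ell_\xi$ is $C^2$, with $|\nabla\ell_\xi|\le H$ and $\|\nabla^2\ell_\xi\|_{\rm op}\le H$.
2. **Convexity.** $L$ is geodesically convex on $\mathcal C$. If $\varepsilon_\xi\ge0$ is the least number with $\nabla^2\ell_\xi\succeq-\varepsilon_\xi I$ on $\mathcal C$, then $\mathbb E\varepsilon_\xi\le\varepsilon$.
3. **Noise.** $\operatorname{tr}\Sigma\le\sigma^2$ and $\operatorname{tr}\Sigma-\|\Sigma\|_{\rm op}\ge\nu^2$.
4. **Initialization.** The starting point $x_1$ is deterministic and $d(x_1)\le D$.

The case $\varepsilon=0$ is that of convex samples. The number $\nu^2$ bounds from below the variance left after removing the leading noise direction. It can be taken positive exactly when $\Sigma$ has rank at least two.

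We work in the range

$$0<\nu\le\sigma/3,\qquad \sigma\le c_0H,\qquad 0\le\varepsilon\le\sigma^2/H,$$

where $c_0$ is a small constant fixed in App. C. Any problem satisfying Assumption 2.1 with $\nu>0$ falls in this range after enlarging $H$ and $\sigma$.

A *rotational schedule* is a deterministic sequence $s_1,\dots,s_T>0$. It drives the update

$$x_{t+1}=\frac{x_t-s_tg_t}{|x_t-s_tg_t|},\qquad g_t=\nabla\ell_{\xi_t}(x_t).\tag{2.1}$$

The output is $x_T$, so $s_T$ appears only in the analysis. When $2D\le R$, we also consider the *projected update*. It follows (2.1) by the nearest-point projection onto the closed cap of radius $D$ around $x_1$.

### 2.2 Curvature Forces Quartic Growth

**Theorem 2.2 (Quartic convexity inequality).** *Let $f$ be $C^2$ on the open cap of radius $\theta$ around $x$, with $|\nabla f|\le H$ and $0\preceq\nabla^2f\preceq HI$ there. Let $g=\nabla f(x)$. For a tangent vector $v$ at $x$ with $0<|v|\le R$, let $g^\perp$ be the component of $g$ orthogonal to $v$. Then*

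$$f(\operatorname{Exp}_xv)\ \ge\ f(x)+\langle g,v\rangle+\frac cH\,|g^\perp|^2\,|v|^4.\tag{2.2}$$

*Proof sketch.* A gradient can be carried back along a geodesic by parallel transport, or by the adjoint differential of the exponential map. Each transport satisfies a co-coercivity inequality: if $f$ is nearly affine along the geodesic, the transported gradient is close to $g$. In flat space the two transports coincide. On the sphere they differ by a relative amount of order $|v|^2$ in transverse directions, so both can be close to $g$ only if $g^\perp$ is small. See App. B.1.

The functions of App. C attain (2.2) up to the constant. Averaging (2.2) over the samples gives the following.

**Corollary 2.3 (Growth of the population loss).** *Under Assumption 2.1, there are $\mu=c\nu^2/H$ and $r_0^2=CH\varepsilon/\nu^2$ such that, whenever $d(x)\le R$,*

$$\Delta(x)\ge\mu\,\bigl(d(x)^2-r_0^2\bigr)_+^2,\qquad \mathbb E|\nabla\ell_\xi(x)|^2\le C\bigl(\sigma^2+H\Delta(x)\bigr).\tag{2.3}$$

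> **Takeaway.** For smooth convex samples on the sphere, noise in two or more directions forces the population loss to grow at least like $\nu^2d^4/H$.

### 2.3 A Last-Iterate Bound That Forgets the Initial Distance

With $\hat s_t=\max_{i\ge t}s_i$, define

$$W_k=\sum_{t=k}^Ts_t,\qquad Q_k=\sum_{t=k}^Ts_t^2,\qquad K_k=s_T+\sum_{t=k}^{T-1}\frac{s_t\hat s_t}{W_{t+1}}.$$

For a nonincreasing schedule, the bound of Graldi et al. is of order $D^2/W_1+G^2K_1$, where $G^2$ bounds the second moment of $g_t$. Let $\tau$ be the first $t$ with $d(x_t)>R$. For the projected update, $\tau=\infty$.

**Theorem 2.4 (Last-iterate bound with a shrinking radius).** *Let Assumption 2.1 hold and let $\hat s_1\le c/H$. For either update and all $1\le j<k\le T$,*

$$\mathbb E\bigl[\Delta(x_T)\mathbf 1_{\tau>T}\bigr]\le Ce^{CHK_k}\left[\frac1{W_k}\min\left\{1,\ r_0^2+\frac1{\mu(W_j-W_k)}+\sigma^2Q_j\right\}+\sigma^2K_k\right].\tag{2.4}$$

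*Proof sketch.* Between times $j$ and $k$, quartic growth brings the mean squared distance down to the order of the term in braces. From time $k$ on, we use the weighted-tail identity of Defazio et al. (2023). That argument survives discarding trajectories at their exit time. See App. B.2.

For convex samples, the discarded trajectories are rare.

**Proposition 2.5 (Containment).** *Let Assumption 2.1 hold with $\varepsilon=0$. Run (2.1) with coefficients $0<s_t\le\bar s\le c\nu^2/H^3$, where $s_t$ may depend on earlier samples. Then*

$$\mathbb P(\tau\le T)\le T\exp\bigl(-c\nu^2/(H^3\bar s)\bigr).$$

The proof is in App. B.3.

## 3 The Minimax-Optimal Rotational Schedule

### 3.1 The Minimax Rate

Define

$$\mathfrak R_T=\inf_{\hat x}\ \sup\ \mathbb E\,\Delta(\hat x).$$

The supremum is over all problems satisfying Assumption 2.1. The infimum is over all randomized rules that receive $x_1$ and the entire functions $\ell_{\xi_1},\dots,\ell_{\xi_T}$. This covers momentum, averaging, adaptive steps and multiple passes.

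**Theorem 3.1 (Minimax rate and an optimal schedule).** *Let $2D\le R$ and $T\ge H^2/\sigma^2$, and set*

$$r_T=\min\left\{1,\ \frac{\sqrt{H\varepsilon}}{\nu}+\left(\frac{H\sigma}{\nu^2\sqrt T}\right)^{1/3}\right\}.$$

*In every dimension $N\ge3$,*

$$\mathfrak R_T\asymp\frac{\sigma\,r_T}{\sqrt T}.\tag{3.1}$$

*The upper bound is attained by the last iterate of the projected update with*

$$s_t=\frac{c\,r_T}{\sigma\sqrt T}\cdot\frac{T+1-t}{T}.\tag{3.2}$$

*Proof sketch.* For the upper bound, apply Theorem 2.4 with $k$ halfway through training. For the lower bound, we construct noisy losses whose mean is as flat along one geodesic as Corollary 2.3 permits. Tilting the mean by $\pm\sigma/(8\sqrt T)$ along that geodesic moves the minimizer by order $r_T$, and $T$ samples cannot reliably reveal the sign. See Apps. C and D.1.

Formula (3.1) is the classical rate with $r_T$ in place of the initial distance. For $\nu\asymp\sigma$ it has three regimes.

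| Sample nonconvexity | Minimax error |
|---|---|
| $\varepsilon\le\sigma^{4/3}(HT)^{-1/3}$, including $\varepsilon=0$ | $H^{1/3}\sigma^{2/3}\,T^{-2/3}$ |
| $\sigma^{4/3}(HT)^{-1/3}\le\varepsilon\le\sigma^2/H$ | $\sqrt{H\varepsilon/T}$ |
| $\varepsilon\asymp\sigma^2/H$ | $\sigma/\sqrt T$ |

The last row shows that the order $T^{-1/2}$ of Graldi et al. cannot be improved when only the population loss is convex.

The first row has no Euclidean counterpart. On a disc in $\mathbb R^2$, the samples $au+by+hy^2/2+\lambda u^4/12$ with random slopes $a,b$ are convex for all $h,\lambda\ge0$. Taking $\lambda\asymp\sigma/\sqrt T$ in the two-point argument of App. D.1 gives a lower bound of order $\sigma/\sqrt T$, with rank-two noise. On the sphere, Theorem 2.2 forces $\lambda\gtrsim\nu^2/H$.

### 3.2 Exact Exponents for Standard Schedules

An upper bound alone cannot show that a schedule is suboptimal. We therefore determine the worst-case error of all schedules satisfying

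$$c_1T^{-\alpha}\Bigl(\frac{T+1-t}{T}\Bigr)^p\le s_t\le c_2T^{-\alpha}\Bigl(\frac{T+1-t}{T}\Bigr)^p,\qquad 0<\alpha<1,\quad p>0.\tag{3.3}$$

Linear decay has $p=1$ and cosine decay has $p=2$. The post-warmup part of warmup-stable-decay (WSD), with a linear cooldown over a fixed fraction of training, has $p=1$.

**Theorem 3.2 (Worst-case exponent of a schedule).** *Fix $H,\sigma,\nu,\alpha,p,c_1,c_2$ and let $\varepsilon=0$. For the unprojected update (2.1) with any schedule satisfying (3.3), as $T\to\infty$,*

$$\sup\ \mathbb E\,\Delta(x_T)\asymp T^{-e(\alpha,p)},\qquad e(\alpha,p)=\min\left\{\frac{2(\alpha+p)}{3p+2},\ 2(1-\alpha)\right\}.$$

*The supremum is over Assumption 2.1, and the constants may depend on the fixed parameters.*

*Proof sketch.* If $\alpha\le2/3$, only a final window matters. Its length $n$ is the one at which the coefficient has fallen to order $n^{-2/3}$. Theorem 2.4 gives error $O(n^{-2/3})$, and on the hard example the noise in this window produces that much error. If $\alpha>2/3$, the total rotation is too small to remove the initial error. See App. D.2.

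| Peak coefficient | Linear or WSD | Cosine |
|---|---|---|
| $T^{-1/2}$ | $T^{-3/5}$ | $T^{-5/8}$ |
| $T^{-2/3}$ | $T^{-2/3}$ | $T^{-2/3}$ |
| $T^{-3/4}$ | $T^{-1/2}$ | $T^{-1/2}$ |

The first row is the amplitude that minimizes the bound of Graldi et al. for these shapes. For every $p$, the unique best exponent is $\alpha=2/3$.

> **Takeaway.** For smooth convex samples, linear decay is minimax optimal in order when its coefficients sum to order $T^{1/3}$. The Euclidean choice $T^{1/2}$ loses a power of $T$.

## 4 Rotational Scheduling beyond a Single Constrained Sphere

In this section, constants may depend on the problem and on a fixed $c_1>0$, and we use

$$s_t=c_1T^{-2/3}\,(T+1-t)/T.\tag{4.1}$$

### 4.1 SGD without Norm Control

Extend each sample loss to $\mathbb R^N\setminus\{0\}$ by scale invariance. Ordinary SGD, $w_{t+1}=w_t-\eta_t\nabla_w\ell_{\xi_t}(w_t)$, moves the direction $x_t=w_t/|w_t|$ according to (2.1) with the random coefficient $\eta_t/|w_t|^2$.

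**Theorem 4.1 (Ordinary SGD on scale-invariant losses).** *Let Assumption 2.1 hold with $\varepsilon=0$, and take $\eta_t=|w_1|^2s_t$ with $s_t$ from (4.1). Then $\mathbb E\,\Delta(x_T)=O(T^{-2/3})$.*

The faster rate therefore requires no change to the optimizer. The proof is in App. E.1.

### 4.2 Several Parameter Groups and Other Manifolds

The mechanism does not depend on the sign of the curvature. Let $\mathcal M$ be a complete finite-dimensional Riemannian manifold with curvature tensor $\operatorname{Rm}$.

**Theorem 4.2 (General manifolds).** *Let the sample losses on $\mathcal M$ be $C^2$ with uniformly bounded gradients and Hessians. Suppose they are geodesically convex on a strongly convex open ball centered at a minimizer $x^\star$ of $L$, and that*

$$\mathbb E\,\bigl|\operatorname{Rm}(\nabla\ell_\xi(x^\star),e)\,e\bigr|^2>0\quad\text{for every unit }e\in T_{x^\star}\mathcal M.\tag{4.2}$$

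*Then $x_{t+1}=\operatorname{Exp}_{x_t}(-s_tg_t)$, started in the ball with schedule (4.1), satisfies $\mathbb E\,\Delta(x_T)=O(T^{-2/3})$. If $\mathcal M$ is compact, any smooth retraction may replace $\operatorname{Exp}$.*

The proof is in App. E.2. Condition (4.2) holds in each of the following cases:

- $\mathcal M$ is a product of spheres and the noise in each factor has rank at least two. This is the geometry of several normalized parameter groups.
- $\mathcal M$ is hyperbolic space and $\Sigma$ has rank at least two.
- The Ricci tensor at $x^\star$ is positive or negative definite and $\Sigma$ is nonsingular. Indeed, $\operatorname{Rm}(\cdot,e)e$ then has nonzero trace.

## 5 Conclusion

On the sphere, smooth convex samples cannot be noisy in two directions without making their mean grow. This changes the minimax rate from $T^{-1/2}$ to $T^{-2/3}$, and the optimal peak coefficient changes in the same way. Sample nonconvexity restores the Euclidean rate through the transition in (3.1).

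These results determine orders of magnitude, so they do not rank schedule shapes that share an exponent. The upper bounds concern unbiased gradient steps, and we make no claim about the normalized momentum updates used in language-model training.

## A Related Work

**Finite-horizon scheduling.** In flat space the stochastic minimax rate is $T^{-1/2}$ (Agarwal et al., 2012). Suitable schedules give this order at the last iterate (Jain et al., 2019; Defazio et al., 2023; Zamani and Glineur, 2025). Our proofs borrow three tools: comparison with earlier iterates (Shamir and Zhang, 2013), the weighted-tail identity (Defazio et al., 2023), and the spherical one-step inequality (Graldi et al., 2026). Attia and Koren (2025) analyze oversized annealed schedules through a final window, as we do in Theorem 3.2. Garrigos et al. (2025) give Euclidean last-iterate bounds in terms of the variance at the minimizer.

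**Rates under assumed growth.** The exponent $2/3$ is known in Euclidean space when quartic growth is assumed (Ramdas and Singh, 2013; Juditsky and Nesterov, 2014). On manifolds, the standard stochastic rates are $T^{-1/2}$ under convexity and $T^{-1}$ under strong convexity (Zhang and Sra, 2016; Tripuraneni et al., 2018). Wang et al. (2026) obtain fast convergence on the sphere from an alignment condition. Here the growth follows from convexity, smoothness and noise. Eltzner and Huckemann (2019) exhibit quartic flatness, with estimation error $T^{-1/6}$, for particular Fréchet means on spheres. Their sample losses are not convex, and flatness slows their rate down.

**Curvature and convex functions.** Most manifolds have no nonconstant affine functions (Innami, 1982). The closest precursor of Theorem 2.2 that we know is Proposition 55 of Criscitiello and Boumal (2023): a $C^3$ convex function on hyperbolic space has zero gradient wherever its Hessian vanishes. Theorem 2.2 is a quantitative statement of this kind along a single geodesic. Known lower bounds show that negative curvature makes Lipschitz optimization harder on large domains (Criscitiello and Boumal, 2023; Criscitiello, 2026; Wu et al., 2026). Theorem 4.2 concerns smooth samples on a fixed domain, so it does not conflict with them.

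## B Geometry and Proof of the Last-Iterate Bound

### B.1 Two Co-coercivity Inequalities

*Proof of Theorem 2.2.* For $|v|<\theta$, put

$$F(v)=f(\operatorname{Exp}_xv)-f(x)-\langle g,v\rangle.$$

Convexity gives $F\ge0$. Let $q(v)$ be the parallel transport of $\nabla f(\operatorname{Exp}_xv)$ back to $x$ along the radial geodesic. Let $J_v$ act as the identity on $v$ and as multiplication by $\sin|v|/|v|$ on $v^\perp$. The differential of $\operatorname{Exp}_x$ at $v$ is $J_v$ followed by parallel transport, so

$$\nabla F(v)=J_vq(v)-g.\tag{B.1}$$

*Step 1: transport by the exponential map.* By (B.1), $|\nabla F|\le2H$. For a unit tangent vector $z$, the curve $t\mapsto\operatorname{Exp}_x(v+tz)$ has speed at most one. It lies in a two-dimensional great sphere, so its acceleration is bounded independently of $N$. The chain rule gives $\nabla^2F\preceq CHI$.

Choose $\Lambda=CH$ larger than this Hessian bound and larger than $2H/(\theta-R)$. For $|v|\le R$, the point $v-\nabla F(v)/\Lambda$ has norm below $\theta$. Hence

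$$0\le F\bigl(v-\nabla F(v)/\Lambda\bigr)\le F(v)-\frac{|\nabla F(v)|^2}{2\Lambda},$$

which gives

$$|\nabla F(v)|^2\le2\Lambda F(v).\tag{B.2}$$

*Step 2: parallel transport.* Put $w=v/2$ and $\beta(t)=F(tw)$ for $0\le t\le2$. The function $\beta$ is convex with $\beta(0)=\beta'(0)=0$. Thus $\beta(1)$ and $\beta'(1)$ are both at most $\beta(2)=F(v)$.

Let $S_t$ be the Hessian of $f$ at $\operatorname{Exp}_x(tw)$, transported to $x$. Then $\frac{d}{dt}q(tw)=S_tw$ and $\beta''(t)=\langle w,S_tw\rangle$. Since $0\preceq S_t\preceq HI$,

$$|q(w)-g|^2\le\int_0^1|S_tw|^2dt\le H\int_0^1\beta''(t)\,dt\le HF(v).\tag{B.3}$$

*Step 3: compare the transports.* By (B.1),

$$(I-J_w)g=J_w\bigl(q(w)-g\bigr)-\nabla F(w).$$

Use (B.3), together with (B.2) at $w$ and $F(w)\le F(v)$, to obtain

$$|(I-J_w)g|^2\le CHF(v).\tag{B.4}$$

Finally, $|w|<1$ gives $|(I-J_w)g|=(1-\sin|w|/|w|)\,|g^\perp|\ge|w|^2|g^\perp|/7$. ∎

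*Proof of Corollary 2.3.* Let $\psi(x)=(1-\langle x,x^\star\rangle)/\cos\theta$. On $\mathcal C$ we have $\nabla^2\psi\succeq I$ and $\psi\le Cd^2$, and $\nabla\psi(x^\star)=0$. Since $\varepsilon_\xi\le H$, Theorem 2.2 applies at $x^\star$ to $f_\xi=\ell_\xi+\varepsilon_\xi\psi$, with $CH$ in place of $H$.

Write $x=\operatorname{Exp}_{x^\star}v$. Because $\nabla L(x^\star)=0$, the corresponding functions $F_\xi$ satisfy

$$\mathbb EF_\xi(v)\le\Delta(x)+C\varepsilon\,d(x)^2.$$

Also, $\mathbb E|g^\perp|^2\ge\operatorname{tr}\Sigma-\|\Sigma\|_{\rm op}\ge\nu^2$. Averaging (2.2) gives $\Delta\ge\mu d^2(d^2-r_0^2)$. Together with $\Delta\ge0$, this proves the first claim.

For the second, $\|J_v^{-1}\|_{\rm op}\le\pi/2$, so (B.1) and (B.2) give

$$|\nabla f_\xi(x)|^2\le C\bigl(|\nabla\ell_\xi(x^\star)|^2+HF_\xi(v)\bigr).$$

Moreover, $|\nabla f_\xi-\nabla\ell_\xi|^2\le C\varepsilon_\xi^2\le CH\varepsilon_\xi$. Take expectations and use $H\varepsilon\le\sigma^2$. ∎

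### B.2 From Growth to the Last Iterate

We use the distance comparison of Graldi et al. (2026, App. B.3). For $x,y\in\mathcal C$, $g\perp x$, $s>0$ and $x^+=(x-sg)/|x-sg|$, it gives

$$d(x^+,y)^2\le d(x,y)^2+2s\langle g,\operatorname{Log}_xy\rangle+3s^2|g|^2.\tag{B.5}$$

Their constant is $1+\theta\le3$, and $x^+$ need not lie in $\mathcal C$.

The projection $\Pi$ preserves (B.5) when $y$ lies in the projection cap. If $\Pi x^+$ differs from both $x^+$ and $y$, the angle at $\Pi x^+$ between them is at least $\pi/2$. The spherical law of cosines and $d(\Pi x^+,y)\le2D<\pi/2$ then give

$$\cos d(x^+,y)\le\cos d(x^+,\Pi x^+)\cos d(\Pi x^+,y)\le\cos d(\Pi x^+,y).$$

*Proof of Theorem 2.4.* Define

$$I_t=\mathbf 1_{\tau>t},\qquad m_t=\mathbb E[I_td(x_t)^2],\qquad \bar\Delta_t=\mathbb E[I_t\Delta(x_t)],\qquad A_i=\frac1{W_i}\sum_{t=i}^Ts_t\bar\Delta_t.$$

*Step 1: progress before the exit time.* Let $y$ be $x^\star$, or an iterate $x_i$ with $i\le t$. Both $y$ and $I_t$ are known before $\xi_t$ is drawn. Multiply (B.5) by $I_t$ and take expectations. Convexity of $L$, the second part of (2.3) and $I_{t+1}\le I_t$ give

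$$2s_t\,\mathbb E\bigl[I_t(L(x_t)-L(y))\bigr]\le\mathbb E\bigl[I_td(x_t,y)^2-I_{t+1}d(x_{t+1},y)^2\bigr]+s_t^2(V+\Gamma\bar\Delta_t),\tag{B.6}$$

where $V=C\sigma^2$ and $\Gamma=CH$. Choose the constant in the theorem so that $\Gamma s_t\le1$. With $y=x^\star$,

$$m_{t+1}\le m_t-s_t\bar\Delta_t+Vs_t^2.\tag{B.7}$$

*Step 2: forget the initial distance.* By (2.3) and Jensen's inequality, $\bar\Delta_t\ge\mu(m_t-r_0^2)_+^2$. For $t\ge j$, put $e_t=m_t-r_0^2-V\sum_{i=j}^{t-1}s_i^2$. Then (B.7) gives

$$e_{t+1}\le e_t-\mu s_t(e_t)_+^2.$$

If $e_k>0$, then $e_j\ge\dots\ge e_k>0$ and $1/e_{t+1}-1/e_t\ge\mu s_t$ for $j\le t<k$. In all cases, therefore,

$$m_k\le\min\left\{R^2,\ r_0^2+\frac1{\mu(W_j-W_k)}+VQ_j\right\}.\tag{B.8}$$

Sum (B.7) from $k$ to $T$ and use $Q_k/W_k\le K_k$. This gives $A_k\le m_k/W_k+VK_k$.

*Step 3: shorten the tail.* For $t\ge i$, the facts $I_t\le I_i$ and $\Delta\ge0$ imply

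$$\mathbb E[I_t(L(x_t)-L(x_i))]\ge\bar\Delta_t-\bar\Delta_i.$$

Summing (B.6) over $t\ge i$ with $y=x_i$ therefore yields $A_i-\bar\Delta_i\le\hat s_i(V+\Gamma A_i)$. By the definition of $A_i$,

$$A_{i+1}-A_i=\frac{s_i}{W_{i+1}}(A_i-\bar\Delta_i)\le\frac{s_i\hat s_i}{W_{i+1}}(V+\Gamma A_i).\tag{B.9}$$

Iterating, for every $k\le i\le T$,

$$A_i\le e^{\Gamma K_k}(A_k+VK_k)\le e^{\Gamma K_k}\left(\frac{m_k}{W_k}+2VK_k\right).\tag{B.10}$$

Since $A_T=\bar\Delta_T$, substituting (B.8) proves (2.4). ∎

### B.3 Containment

*Proof of Proposition 2.5.* If $D<d(x_t)\le R$, set

$$X_t=2s_t\langle g_t,\operatorname{Log}_{x_t}x^\star\rangle+3H^2s_t^2,$$

and otherwise set $X_t=0$. In the first case, convexity and (2.3) bound the conditional mean of $X_t$ by

$$-2s_t\mu D^4+3H^2s_t^2\le-s_t\mu D^4.$$

Conditionally, $X_t$ lies in an interval of length $4RHs_t$. With $\vartheta=\mu D^4/(2R^2H^2\bar s)$, Hoeffding's lemma shows that $e^{\vartheta X_t}$ has conditional mean at most one.

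Suppose $\tau\le T$, and let $i<\tau$ be the last index with $d(x_i)\le D$. Then $d(x_{i+1})\le D+H\bar s\le(D+R)/2$. By (B.5),

$$\sum_{t=i+1}^{\tau-1}X_t\ge R^2-(D+R)^2/4>0.$$

For each fixed $i$, Ville's inequality bounds by $e^{-c\vartheta}$ the probability that a partial sum starting at $i+1$ reaches this level. A union bound over $i$ finishes the proof. ∎

## C A Family of Hard Scale-Invariant Examples

We need convex samples with transverse gradients of either sign whose mean is almost flat along one geodesic. Linear functions are not convex on the whole cap, so we correct them.

Write $x=(x_0,u,y)\in\mathbb R\times\mathbb R\times\mathbb R^{N-2}$ and $o=(1,0,0)$. Set $\rho=1/50$ and $\theta_1=(\theta+\pi/2)/2$. Let $\mathcal C_1$ be the open cap of radius $\theta_1$ around $o$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one above $\cos\theta_1$ and zero below $\frac12\cos\theta_1$. Define

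$$\varphi=\chi(x_0)\arcsin u,\qquad B=y_1\Bigl(1+\frac{u^2}2\Bigr),\qquad Y=\frac{|y|^2}2(1+4u^2),\qquad Z=\bigl(\cos\tfrac\rho2-x_0\bigr)_+^3.$$

For $r_1\ge0$, let $P(u)$ be the even function with $P(0)=0$ and $P''(u)=(u^2-r_1^2)_+$. The sample losses are

$$\ell_{a,b}=a\varphi+bB+L_0,\qquad L_0=hY+\lambda P+\kappa hZ\ge0.\tag{C.1}$$

**Lemma C.1 (Convexity of the hard samples).** *There are constants $\kappa,C_1$, depending only on $\theta$, with the following properties. Suppose $|a|\le h$, $|b|\le\nu\le h$ and $18\nu^2/h\le\lambda\le h$. Then:*

1. *$\ell_{a,b}$ is $C^2$ on $\mathbb S$, with gradient and Hessian bounded by $C_1h$.*
2. *On $\mathcal C_1$, $\nabla^2\ell_{a,b}\succeq-(9b^2r_1^2/h)\,I$.*
3. *Outside $\mathcal C_1$, $\ell_{a,0}\ge0$.*

*Proof.* *Step 1: Hessians near the pole.* For an ambient function $f$ with Euclidean derivatives $\mathrm Df$ and $\mathrm D^2f$, the spherical Hessian is

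$$\nabla^2f[z,z]=\mathrm D^2f[z,z]-\langle \mathrm Df,x\rangle|z|^2.$$

Work on $U=\{x_0>0,\ u^2+|y|^2\le\rho^2\}\subset\mathcal C_1$. A tangent vector $z=(z_0,z_u,z_y)$ has $z_0=-(uz_u+\langle y,z_y\rangle)/x_0$. Therefore

$$z_0^2\le3u^2z_u^2+3|y|^2|z_y|^2,\qquad |z|^2\le1.001\,(z_u^2+|z_y|^2).$$

Direct calculation gives

$$\begin{aligned}
\nabla^2Y[z,z]&=4|y|^2z_u^2+16uz_u\langle y,z_y\rangle+(1+4u^2)|z_y|^2-|y|^2(1+8u^2)|z|^2,\\
\nabla^2\varphi[z,z]&=-\frac{u}{\sqrt{1-u^2}}\left[|z_y|^2+\frac{2uz_u\langle y,z_y\rangle+\langle y,z_y\rangle^2}{x_0^2}+\frac{u^2|y|^2z_u^2}{x_0^2(1-u^2)}\right],\\
\nabla^2B[z,z]&=2uz_u(z_y)_1-y_1\left[|z_y|^2+z_0^2+\tfrac32u^2|z|^2\right],\\
\nabla^2P[z,z]&=P''z_u^2-uP'|z|^2.
\end{aligned}$$

The factor $1+u^2/2$ in $B$ has cancelled a term $-y_1z_u^2$, which is first order in $y$ and changes sign.

*Step 2: absorb the indefinite terms.* Put $\mathcal N=|z_y|^2+|y|^2z_u^2$, so that $2|z_u\langle y,z_y\rangle|\le\mathcal N$. The bracket for $\varphi$ is at most $2\mathcal N$ in absolute value. The bracket for $B$ is at most $5u^2z_u^2+2|z_y|^2$. Since $P''$ is nondecreasing in $|u|$, we have $0\le uP'\le u^2P''$. Using $|u|,|y|\le1/50$,

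$$\nabla^2Y[z,z]\ge\frac{\mathcal N}2,\qquad |\nabla^2\varphi[z,z]|\le\frac{\mathcal N}{20},$$

$$|\nabla^2B[z,z]|\le3|uz_u|\sqrt{\mathcal N}+\frac{\mathcal N}{25},\qquad \nabla^2P[z,z]\ge\frac{P''z_u^2}2-\frac{\mathcal N}{100}.$$

Young's inequality gives $3|b||uz_u|\sqrt{\mathcal N}\le h\mathcal N/4+9b^2u^2z_u^2/h$. Also,

$$\nabla^2Z\succeq3x_0\bigl(\cos\tfrac\rho2-x_0\bigr)_+^2\,I\succeq0\quad\text{on }\mathcal C_1.\tag{C.2}$$

Since $\frac12-\frac1{20}-\frac14-\frac1{25}-\frac1{100}>0$ and $\lambda/2\ge9b^2/h$, on $U$ we obtain

$$\nabla^2\ell_{a,b}[z,z]\ge\left(\frac\lambda2(u^2-r_1^2)_+-\frac{9b^2}{h}u^2\right)z_u^2\ge-\frac{9b^2r_1^2}{h}|z|^2.$$

*Step 3: away from the pole.* The functions $\varphi,B,Y,P,Z$ have $C^2$ norms on $\mathbb S$ bounded in terms of $\theta$ alone. On $\mathcal C_1\setminus U$, (C.2) gives $\nabla^2Z\succeq cI$. Outside $\mathcal C_1$, we have $Z\ge c$ and $|\varphi|\le\pi/2$. A sufficiently large $\kappa$ therefore gives claims 2 and 3, and claim 1 follows. ∎

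For $r_1=0$, $b=\nu$ and $\lambda=18\nu^2/h$, the function $\ell_{0,b}$ is convex on $\mathcal C_1$. Along $y=0$ near $o$ it equals $3\nu^2u^4/(2h)$, while its transverse gradient at $o$ has norm $\nu$. This proves the sharpness of (2.2).

We now fix the sampling laws. Set

$$h=\frac H{C_1},\qquad \bar r=\frac14\min\Bigl\{D,\ \theta_1-\theta,\ \frac\rho2\Bigr\}.$$

For $0\le\delta\le\sigma/8$, let

$$\lambda=\max\left\{\frac{18\nu^2}h,\ \frac\delta{\bar r^3}\right\},\qquad r_1=\min\left\{\bar r,\ \frac{\sqrt{h\varepsilon}}{3\nu}\right\},\qquad r_2=(\delta/\lambda)^{1/3}\le\bar r.$$

Choose $c_0$ so small that $\sigma\le c_0H$ implies $\sigma\le h$ and $\lambda\le h$. Under $\mathbb P_\pm$, draw $a\in\{-\sigma/2,\sigma/2\}$ with mean $\mp\delta$. Independently, draw $b$ uniformly from $\{-\nu,\nu\}$. The population losses are

$$L_\pm=L_0\mp\delta\varphi.$$

**Lemma C.2 (Admissibility).** *Both laws satisfy Assumption 2.1 with $x_1=o$.*

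*Proof.* By symmetry, consider $L_+$. Lemma C.1 with $b=0$ shows that it is convex on $\mathcal C_1$ and nonnegative outside.

On the arc $\{x_0>0,\ y=0,\ 0\le u\le3\bar r\}$, the $y$-derivatives of $L_+$ vanish. Its $u$-derivative is $\lambda P'(u)-\delta/\sqrt{1-u^2}$. This is nonpositive at $u=0$. It is nonnegative at $u=r_1+2r_2$, because $P'(u)\ge(u-r_1)^3/3$ for $u\ge r_1$. Hence the arc contains a critical point $x^\star$, with coordinate $u_\star\le3\bar r$. It minimizes $L_+$ on $\mathcal C_1$, and globally since $L_+(o)=0$.

We have $d(o,x^\star)\le4\bar r$. Thus $d(x_1)\le D$ and $\mathcal C\subset\mathcal C_1$. Lemma C.1 now gives smoothness and $\varepsilon_\xi\le\varepsilon$.

At $x^\star$, the sample gradient is $(a-\mathbb Ea)\nabla\varphi+b\nabla B$. The vectors $\nabla\varphi$ and $\nabla B$ are orthogonal there, with norms $1$ and $1+u_\star^2/2$. The nonzero eigenvalues of $\Sigma$ are therefore

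$$\sigma^2/4-\delta^2\in[\nu^2,\sigma^2/4],\qquad \nu^2(1+u_\star^2/2)^2\in[\nu^2,2\nu^2].$$

Since $\nu\le\sigma/3$, both noise conditions follow. ∎

## D Proofs for Schedule Optimality

### D.1 The Minimax Rate

*Proof of Theorem 3.1.* *Step 1: upper bound.* Let $s=s_1$ in (3.2). Since $T\ge H^2/\sigma^2$, we have $Hs\le c$. Take $j=1$ and $k=\lfloor T/2\rfloor+1$. For linear decay,

$$W_k\asymp W_1-W_k\asymp sT,\qquad Q_1\le s^2T,\qquad K_k\le4s.$$

If $r_T<1$, the definition of $r_T$ gives

$$r_0^2\lesssim r_T^2,\qquad \frac1{\mu sT}\asymp\frac{H\sigma}{\nu^2r_T\sqrt T}\le r_T^2,\qquad \sigma^2Q_1\lesssim r_T^2.$$

The minimum in (2.4) is thus $O(r_T^2)$, which also holds trivially if $r_T=1$. Since $\tau=\infty$,

$$\mathbb E\Delta(x_T)\lesssim\frac{r_T^2}{sT}+\sigma^2s\asymp\frac{\sigma r_T}{\sqrt T}.$$

*Step 2: separate two problems.* Use App. C with $\delta=\sigma/(8\sqrt T)$, and put $\bar u=\max\{r_1,r_2\}$. The definitions give $\bar u\asymp r_T$.

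We have $P(r_1)=0$ and $\lambda P(r_2)\le\lambda r_2^4/12=\delta r_2/12$. Evaluating at $y=0$, $u=\pm\bar u$ gives $\min L_\pm\le-\delta\bar u/2$. Since $L_++L_-=2L_0\ge0$, the excess losses satisfy

$$\Delta_+(x)+\Delta_-(x)\ge\delta\bar u\quad\text{for all }x\in\mathbb S.$$

*Step 3: Le Cam's two-point argument.* Each sample function is determined by $(a,b)$, through the same map under both laws. With $\beta=2\delta/\sigma=1/(4\sqrt T)$, the relative entropy of one sample is

$$\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2.$$

By Pinsker's inequality, the laws of $T$ samples are within total variation $\sqrt{3/32}<1/3$. Every randomized rule therefore satisfies

$$\mathbb E_+\Delta_+(\hat x)+\mathbb E_-\Delta_-(\hat x)\ge\tfrac23\,\delta\bar u\asymp\frac{\sigma r_T}{\sqrt T}.\qquad∎$$

### D.2 The Exponent of a Schedule

*Proof of Theorem 3.2.* Constants may now depend on the fixed parameters, and $T$ is large. Proposition 2.5 gives $\mathbb P(\tau\le T)\le Te^{-cT^\alpha}$. Since $\Delta\le\pi H$, the exit event contributes less than any inverse power of $T$.

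*Step 1: upper bound.* For $1\le n\le T/2$, put

$$j=T+1-2n,\qquad k=T+1-n,\qquad s=T^{-\alpha}(n/T)^p.$$

Summing (3.3) gives

$$W_k\asymp W_j-W_k\asymp ns,\qquad Q_j\lesssim ns^2,\qquad K_k\lesssim s\sum_{l=1}^n\frac{(l/n)^p}{l}\lesssim s.$$

By (B.8) and (B.10),

$$A_i\lesssim(ns)^{-2}+s\qquad(k\le i\le T).\tag{D.1}$$

If $\alpha\le2/3$, take $n=\lfloor\frac12T^{(\alpha+p)/(p+2/3)}\rfloor$. Then $s\asymp n^{-2/3}$, and (D.1) is of order $n^{-2/3}\asymp T^{-2(\alpha+p)/(3p+2)}$.

If $\alpha>2/3$, take $n=\lfloor T/2\rfloor$. Then (D.1) is of order $T^{-2(1-\alpha)}$.

*Step 2: a scalar recursion on the hard example.* Use App. C with $\delta=\varepsilon=0$. Then $P=u^4/12$, $x^\star=o$, and $\Delta=L_0\ge cd^4$ on all of $\mathbb S$. Also, $|\varphi|\le d$.

Near $o$, every function $f(u,y)$ satisfies

$$\langle\nabla\varphi,\nabla f\rangle=\frac{\partial_uf-u\langle \mathrm Df,x\rangle}{\sqrt{1-u^2}}.$$

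This equals one for $f=\varphi$. For $f=B,Y,P$, the numerators are respectively

$$-\tfrac32u^3y_1,\qquad u|y|^2(3-8u^2),\qquad \tfrac13u^3(1-u^2).$$

Since $Z$ vanishes near $o$, we get $\langle\nabla\varphi,\nabla\ell_{a,b}\rangle=a+O(d^3)$ there. The estimate extends to all of $\mathbb S$ because the gradients are bounded. Taylor expansion of (2.1) gives

$$\varphi(x_{t+1})=\varphi(x_t)-s_ta_t+O\bigl(s_td(x_t)^3+s_t^2\bigr).$$

Let $\tilde A_i=W_i^{-1}\sum_{t\ge i}s_t\mathbb E\Delta(x_t)$, so that $\tilde A_i\le A_i+C\,\mathbb P(\tau\le T)$. Sum the recursion, and apply Jensen's inequality with $d^3\lesssim\Delta^{3/4}$:

$$\varphi(x_T)=\varphi(x_i)-\sum_{t=i}^{T-1}s_ta_t+\mathcal E_i,\qquad \mathbb E|\mathcal E_i|\le C\bigl(W_i\tilde A_i^{3/4}+Q_i\bigr).\tag{D.2}$$

*Step 3: lower bound for $\alpha\le2/3$.* Keep $n$ from Step 1. Take $i=T-\lfloor\gamma n\rfloor$ for a fixed $\gamma\in(0,1)$. For large $T$, with constants independent of $\gamma$,

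$$\tilde A_i\le Cn^{-2/3},\qquad W_i\le C\gamma^{p+1}n^{1/3},\qquad c\gamma^{2p+1}n^{-1/3}\le\sum_{t=i}^{T-1}s_t^2\le Q_i\le Cn^{-1/3}.$$

The sum $S=\sum_{t=i}^{T-1}s_ta_t$ is symmetric and independent of $x_i$. Hence $\mathbb E|\varphi(x_i)-S|\ge\mathbb E|S|$. Khintchine's inequality and (D.2) give

$$\mathbb E|\varphi(x_T)|\ge\bigl(c\gamma^{p+1/2}-C\gamma^{p+1}\bigr)n^{-1/6}-Cn^{-1/3}.$$

Fix $\gamma$ so small that the bracket is positive. Then $\mathbb E\Delta(x_T)\ge c(\mathbb E|\varphi(x_T)|)^4\gtrsim n^{-2/3}$.

*Step 4: lower bound for $\alpha>2/3$.* Here $W_1\asymp T^{1-\alpha}\to\infty$ and $W_1Q_1\asymp T^{2-3\alpha}\to0$. Start on $y=0$ with

$$\varphi(x_1)=d(x_1)=d_1:=\gamma W_1^{-1/2}.$$

This is at most $D$ for large $T$. Summing (B.7) gives $W_1\tilde A_1\le2d_1^2$ for large $T$. Thus (D.2) yields

$$\mathbb E|\mathcal E_1|\le C\sqrt\gamma\,d_1+o(d_1).$$

The $a_t$ are centered, so $\mathbb E\varphi(x_T)\ge d_1/2$ for a small fixed $\gamma$. Hence $\mathbb E\Delta(x_T)\gtrsim d_1^4\asymp T^{-2(1-\alpha)}$. ∎

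## E Proofs beyond a Single Constrained Sphere

### E.1 Random Parameter Norms

*Proof of Theorem 4.1.* Scale invariance gives $\nabla_w\ell_{\xi_t}(w_t)=g_t/|w_t|$, which is orthogonal to $w_t$. Put $\zeta_t=|w_1|^2/|w_t|^2$. This is known before $\xi_t$ is drawn. The rotational coefficient is $\zeta_ts_t$, and

$$\zeta_{t+1}=\frac{\zeta_t}{1+\zeta_t^2s_t^2|g_t|^2}.$$

Therefore

$$1-H^2Q_i\le\zeta_t/\zeta_i\le1\qquad(i\le t\le T).$$

Since $Q_1=O(T^{-1/3})$, we have $\zeta_t\ge1/2$ for large $T$. Thus (B.7) holds with $V=3H^2$, and Step 2 of App. B.2 is unchanged. With $j=1$ and $k=\lfloor T/2\rfloor+1$, it gives $A_k=O(T^{-2/3})$.

Next apply (B.5) with coefficient $\zeta_ts_t$ and $y=x_i$. Multiply by $I_t/\zeta_i$, take expectations and sum over $t\ge i$. The distances telescope. Using $\Delta\ge0$ and the bounds on $\zeta_t/\zeta_i$,

$$2W_i\bigl[(1-H^2Q_i)A_i-\bar\Delta_i\bigr]\le3H^2Q_i.$$

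For linear decay and $i<T$, we have $Q_i\le s_iW_i\le3s_iW_{i+1}$. The identity in (B.9) then gives

$$A_{i+1}\le(1+3H^2s_i^2)A_i+\frac{2H^2s_i^2}{W_{i+1}}.$$

Consequently,

$$\bar\Delta_T\le e^{3H^2Q_1}(A_k+2H^2K_k)=O(T^{-2/3}).$$

Proposition 2.5 applies to the coefficients $\zeta_ts_t\le s_1$, so the exit event is negligible. ∎

### E.2 General Curvature

*Proof of Theorem 4.2.* Choose $0<D<R$ below the radius of the ball, with $d(x_1)\le D$.

*Step 1: growth.* Write the differential of $\operatorname{Exp}_{x^\star}$ at $w$ as $J_w$ followed by parallel transport. The Jacobi equation gives

$$J_w=I-\tfrac16\operatorname{Rm}(\cdot,w)w+O(|w|^3),$$

and the operator $\operatorname{Rm}(\cdot,w)w$ is symmetric. Formula (B.1) holds with $J_w^\top$ in place of $J_w$.

The derivation of (B.4) used the geometry only through bounds on the first two derivatives of the exponential map. It therefore applies to each sample for small $w$:

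$$\bigl|(I-J_w^\top)\nabla\ell_\xi(x^\star)\bigr|^2\le CF_\xi(2w).$$

By compactness of the unit tangent sphere, the expectation in (4.2) has a positive minimum. Averaging gives

$$\Delta(\operatorname{Exp}_{x^\star}2w)\ge c|w|^4-C|w|^6.$$

Thus $\Delta\ge\mu d^4$ near $x^\star$ for some $\mu>0$. By convexity, $\Delta$ is nondecreasing along radial geodesics. After decreasing $\mu$, the bound holds whenever $d\le R$.

*Step 2: one-step progress.* The squared distance is smooth on pairs of points in a strongly convex open ball. For large $T$, a step from $\{d\le R\}$ remains in a fixed compact subset of that ball. Taylor's theorem gives (B.5) for $d(x),d(y)\le R$, with a constant in place of $3$. The same holds for a smooth retraction.

*Step 3: conclude.* Apps. B.2 and B.3 use only this one-step inequality, convexity, growth, gradient bounds and a step length of order $s_t$. They apply with $r_0=0$, $\Gamma=0$ and a constant $V$. For schedule (4.1), with $j=1$ and $k=\lfloor T/2\rfloor+1$, they give

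$$\bar\Delta_T=O(T^{-2/3}),\qquad \mathbb P(\tau\le T)\le Te^{-cT^{2/3}}.$$

On the exit event, bounded gradients give $\Delta(x_T)=O(1+W_1)=O(T^{1/3})$, so its contribution is negligible. ∎
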